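# On the Price of Loading Only Once in Retention-Aware Caching with User Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proactive retention-aware caching, mobile helpers fill their caches once and afterwards only delete, while the storage price rises. Ahani and Yuan showed that, with identical contact rates, cache sizes, and content sizes, this is as good as refilling the caches for free in every time slot. We determine what loading once costs without these assumptions, for Poisson contacts, time-invariant demand, and a unit storage price that depends only on the slot. Suppose that the odds with which a requester meets any two helpers in a slot differ by a factor of at most $K$. The worst-case ratio between the optimal costs without and with refilling is then exactly $\max\{K,4/3\}$. It is exactly $K$ when content sizes are equal and cache sizes are equal. If instead the contact rates differ by a factor of at most $\kappa>1$, it is exactly $\lceil\kappa\rceil$. For identical helper rates and for unrestricted rates, we also find the worst case for every given price sequence.

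## I. Introduction

Keeping a content in a cache saves downloads but incurs a storage cost. Retention-aware caching therefore decides both which copies to load and when to delete them. The study in [1] posed this problem for proactive caching, where all loading takes place at the start. The work in [2] added multi-path routing, proved NP-hardness, and gave approximation guarantees for uncapacitated caches. Caching at mobile users with unequal contact rates was studied in [3], [4], without storage cost.

Ahani and Yuan [5] combined storage cost with mobility. Their formulation allows any placement in any slot, although a proactive helper cannot acquire contents after the start. Their first lemma shows that the omission is harmless, because the optimal number of copies does not grow over time. Their model has identical contact rates, cache sizes, and content sizes, and they list the removal of these assumptions as future work. This raises a question that precedes algorithm design: *how much is lost by loading only once when the system is not homogeneous?* To our knowledge, this question has not been studied.

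The closest results concern nested solutions in location theory. For metric uncapacitated facility location, the works in [6], [7] construct nested solutions that are within a constant factor of optimal for every scaling of the opening costs. The study in [8] finds the optimal size overhead of nested medians, which is $4$ deterministically and $e$ with randomization. Recently, [9] showed that the price of nesting in $k$-center is $2$. The upper bounds in this literature use the triangle inequality or take unions of solutions. Contact rates satisfy no triangle inequality, and a union of placements may overflow the caches.

We keep the Poisson contacts, time-invariant demand, and rising slot prices of [5], and obtain the following exact worst-case ratios.

- If only the contact rates are unequal, and the contact odds differ by a factor of at most $K$, the ratio is $K$. A load chosen without knowing the prices meets this bound in every slot.
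- If contact rates, cache sizes, and content sizes may all be unequal, the ratio is $\max\{K,4/3\}$. Any schedule with refilling can be converted in polynomial time into a proactive one within this factor.
- If the rates, rather than the odds, differ by a factor of at most $\kappa>1$, the ratio is $\lceil\kappa\rceil$. Thus an arbitrarily small relative change of the rates can nearly double the cost of loading once compared with refilling.
- For each fixed price sequence, we give formulas for the ratio with identical helper rates and with unrestricted rates.

## II. System Model and Problem Formulation

### A. System Model

There are $R$ requesters, $H$ helpers, $C$ contents, and $T$ slots of duration $\delta$. Content $c$ has size $\sigma_c>0$, and helper $h$ has a cache of size $s_h$. In each slot, requester $r$ asks for $c$ with probability $w_{rc}$. Our upper bounds use only $w_{rc}\ge0$, so they also cover content-dependent downloading charges.

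Requester $r$ meets helper $h$ according to a Poisson process of rate $\lambda_{rh}>0$, independently over pairs. The odds and the probability of a contact within a slot are
$$o_{rh}=e^{\delta\lambda_{rh}}-1,\qquad q_{rh}=\frac{o_{rh}}{1+o_{rh}}.$$
The *odds spread* is at most $K$ if $o_{rh}\le Ko_{rh'}$ for all $r,h,h'$. The *rate spread* is at most $\kappa$ if $\lambda_{rh}\le\kappa\lambda_{rh'}$ for all $r,h,h'$. Neither condition compares different requesters. The model of [5] has $K=\kappa=1$, $\sigma_c=1$, and $s_h=s$.

### B. Cost Model

A placement $X$ specifies the set $X_c$ of helpers storing each content $c$. It is feasible if $\sum_{c:\,h\in X_c}\sigma_c\le s_h$ for all $h$. A requester who meets no helper with the requested content downloads it from the server. If $c$ is stored at the set $A$ of helpers, its downloading cost per slot is
$$D_c(A)=\sum_r w_{rc}\prod_{h\in A}(1+o_{rh})^{-1}.$$
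Let $D(X)=\sum_cD_c(X_c)$, and let $V(X)=\sum_c\sigma_c|X_c|$ be the stored volume.

The unit storage price in slot $t$ is $p_t=\alpha f(t)$, where $\alpha>0$, $0\le p_1\le\dots\le p_T$, and $p_T>0$. A *schedule* is a sequence $X^1,\dots,X^T$ of feasible placements, and its cost is
$$\sum_{t=1}^T\big[D(X^t)+p_tV(X^t)\big].\tag{1}$$

### C. Problem Formulation

A schedule is *proactive* if $X_c^1\supseteq\dots\supseteq X_c^T$ for all $c$. Denote by $\mathrm{OPT}_{\rm once}$ the minimum of (1) over proactive schedules, and by $\mathrm{OPT}_{\rm refill}$ the minimum over all schedules. The latter is the formulation written in [5]: refilling is free, and every copy pays the price of the current slot. The *price of loading once* is
$$\rho=\mathrm{OPT}_{\rm once}/\mathrm{OPT}_{\rm refill}\ge1.$$
We seek the supremum of $\rho$ over classes of instances. Both optima are continuous in the prices. Hence suprema over all $f$ do not change if $f$ must be positive and strictly increasing.

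## III. Problem Analysis

We first compare the system with a homogeneous one and derive a deletion rule for a given load. We then develop two tools for choosing the load. Throughout, the odds spread is at most $K$, the rate spread is at most $\kappa$, and $L$ may be taken to be either $K$ or $\lceil\kappa\rceil$.

Let $m_r=\min_ho_{rh}$. Define $\phi_c(j)=\sum_rw_{rc}(1+m_r)^{-j}$ for integers $j\ge0$, and interpolate linearly between consecutive integers. The function $\phi_c$ is convex and non-increasing.

**Lemma 1.** *For every set $A$ of helpers, $\phi_c(L|A|)\le D_c(A)\le\phi_c(|A|)$.*

*Proof.* The upper bound follows from $o_{rh}\ge m_r$. For $L=\lceil\kappa\rceil$, the lower bound follows from $1+o_{rh}\le(1+m_r)^{\kappa}$.

For $L=K$, let $n=|A|$ and write $Kn=j+\varepsilon$, with an integer $j\ge n$ and $0\le\varepsilon<1$. Fix $r$ and let $m=m_r$. The coefficient of $w_{rc}$ in $\phi_c(Kn)$ is
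$$\big(1+(1-\varepsilon)m\big)(1+m)^{-j-1}.$$
Consider $n$ copies of $1+Km$, one copy of $1+(1-\varepsilon)m$, and $j-n$ copies of $1$. These $j+1$ numbers have mean $1+m$, so the AM–GM inequality gives
$$(1+Km)^n\big(1+(1-\varepsilon)m\big)\le(1+m)^{j+1}.$$
The coefficient is thus at most $(1+Km)^{-n}\le\prod_{h\in A}(1+o_{rh})^{-1}$. ∎

Algorithm 1 turns a load into a schedule, using $O(CH(R+T))$ arithmetic operations.

> **Algorithm 1: Deletion for a given feasible load $X$**
>
> 1. List each $X_c$ in an arbitrary fixed order. Let $X_c[j]$ consist of its first $j$ helpers.
> 2. In slot $t$, keep $c$ at $X_c[j]$, where $j\in\{0,\dots,|X_c|\}$ is the smallest minimizer of $D_c(X_c[j])+p_t\sigma_cj$.

Let $G_c(X,p)=\min_j\{D_c(X_c[j])+p\sigma_cj\}$ and $G(X,p)=\sum_cG_c(X,p)$. The algorithm pays $G(X,p_t)$ in slot $t$.

**Lemma 2.** *Algorithm 1 returns a proactive schedule. Moreover, for all real $p,n\ge0$ with $\phi_c(n)\ge D_c(X_c)$,*
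$$G_c(X,p)\le\phi_c(n)+p\sigma_cn.\tag{2}$$

*Proof.* If $j$ is at least as good as $j'>j$ at one price, it remains so at all higher prices. Hence the smallest minimizer never increases.

If $n\le|X_c|$, apply the upper bound of Lemma 1 to the prefixes of lengths $\lfloor n\rfloor$ and $\lceil n\rceil$, and take the convex combination with mean length $n$. If $n>|X_c|$, take $j=|X_c|$. ∎

The next lemma bounds the benefit of any rearrangement of a content by the benefit of one extra copy. We write $x^+=\max\{x,0\}$.

**Lemma 3.** *Let $g\ge0$, and suppose that $D_c(A)-D_c(A\cup\{h\})\le g$ for all $h\notin A$. Then, for every set $B$ of helpers,*
$$D_c(A)-D_c(B)\le g\,\big(|B|-|A|/K\big)^+.$$

*Proof.* Let $a=|A\setminus B|$ and $b=|B\setminus A|$. The claim is immediate if $b=0$. Otherwise, choose $\xi_h\in[0,1]$ for $h\in B\setminus A$ as follows. If $a\le b$, set $a$ of them to $1/K$ and the rest to $0$. If $a>b$, set all to $\min\{1,a/(Kb)\}$. In both cases, $\sum_h\xi_h=\min\{b,a/K\}$, and each $K\xi_h$ is either $0$ or at least $1$.

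By Bernoulli's inequality, $1+\xi_ho_{rh}\le1+K\xi_hm_r\le(1+m_r)^{K\xi_h}$. Hence
$$\prod_{h\in B\setminus A}(1+\xi_ho_{rh})\le(1+m_r)^a\le\prod_{h\in A\setminus B}(1+o_{rh}).$$
Dividing by $\prod_{h\in B\setminus A}(1+o_{rh})$ gives
$$\frac{\prod_{h\in A}(1+o_{rh})}{\prod_{h\in B}(1+o_{rh})}\ge\prod_{h\in B\setminus A}\big(1-(1-\xi_h)q_{rh}\big)\ge1-\sum_{h\in B\setminus A}(1-\xi_h)q_{rh}.$$
Multiply by $u_r=w_{rc}\prod_{h\in A}(1+o_{rh})^{-1}$ and sum over $r$. Since $\sum_ru_rq_{rh}=D_c(A)-D_c(A\cup\{h\})\le g$, we obtain $D_c(B)\ge D_c(A)-g(b-a/K)^+$. Finally, $b-a/K\le|B|-|A|/K$. ∎

Suppose now that $\sigma_c=1$ and $s_h=s$, where we may assume that $s\in\{1,\dots,C\}$. Call a feasible placement *download-optimal* if it minimizes $D$ and fills every cache. One exists, because adding copies never increases $D$.

**Lemma 4.** *Let $\sigma_c=1$ and $s_h=s$, and let $X$ be download-optimal. Let $\tau$ be the smallest increase in $D$ caused by deleting one copy from $X$. Then adding one copy to $X$, disregarding capacity, decreases $D$ by at most $K\tau$.*

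*Proof.* Let $u_{rc}=w_{rc}\prod_{h\in X_c}(1+o_{rh})^{-1}$. Adding $c$ at $h\notin X_c$ saves $g(h,c)=\sum_ru_{rc}q_{rh}$. Deleting $c$ at $h\in X_c$ costs $\sum_ru_{rc}o_{rh}$. Note that $q_{rh}\le Kq_{rh'}\le Ko_{rh'}$ for all $r,h,h'$.

Let $\tau$ be attained by content $c_0$ at helper $h_0$. Replacing this copy cannot improve $X$, so
$$g(h_0,c)\le\tau\quad\text{whenever }h_0\notin X_c.\tag{3}$$
Consider any $c$ and $h\notin X_c$. If $h_0\notin X_c$, then $g(h,c)\le Kg(h_0,c)\le K\tau$. If $c=c_0$, then $g(h,c)\le K\sum_ru_{rc_0}o_{rh_0}=K\tau$.

In the remaining case, $h_0$ stores $c\ne c_0$ and $h$ does not. Both helpers store $s$ contents, so $h$ stores some $c'$ that $h_0$ lacks. The contents $c,c_0,c'$ are distinct. Delete $c_0$ at $h_0$, move $c'$ from $h$ to $h_0$, and add $c$ at $h$. The result is feasible. By (3), moving $c'$ increases $D$ by
$$\sum_ru_{rc'}\frac{o_{rh}-o_{rh_0}}{1+o_{rh_0}}\le(K-1)g(h_0,c')\le(K-1)\tau.$$
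Optimality of $X$ gives $g(h,c)\le\tau+(K-1)\tau=K\tau$. ∎

For arbitrary sizes, we select the load from the placements of a given schedule. Let $P$ be the price of a uniformly random slot, and define
$$\psi(\theta)=\mathbb E(\theta-P)^+ .$$
This function is non-decreasing and 1-Lipschitz, and $\mathbb E\min\{\theta,P\}=\theta-\psi(\theta)$.

**Lemma 5.** *Let the content and cache sizes be arbitrary. Suppose that $\beta\ge\gamma\ge1$ satisfy*
$$\mathbb E\min\{\beta\theta,\ \beta\psi(\theta)+\gamma P\}\ge\theta\quad\text{for all }\theta\ge0.\tag{4}$$
*Then every schedule $Y^1,\dots,Y^T$ has a slot $t^*$ such that*
$$\sum_tG(Y^{t^*},p_t)\le\sum_t\big[\beta D(Y^t)+\gamma Lp_tV(Y^t)\big].\tag{5}$$
*Condition (4) always holds for $(\beta,\gamma)=(4/3,1)$.*

*Proof.* We first express the costs linearly. Let $N=\lceil LH\rceil$ and $D_0=\sum_c\phi_c(N)$. For each $c$ and $j=1,\dots,N$, introduce an *item* $i=(c,j)$ with size $\sigma_i=\sigma_c$ and density
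$$\theta_i=\big(\phi_c(j-1)-\phi_c(j)\big)/\sigma_c.$$
By convexity, the densities of a content are non-increasing in $j$. Write $\psi_i=\psi(\theta_i)$.

By Lemma 1, there is $n_c^t\in[|Y_c^t|,L|Y_c^t|]$ with $\phi_c(n_c^t)=D_c(Y_c^t)$. For $i=(c,j)$, let $z_i^t\in[0,1]$ be the length of $[j-1,j]\setminus[0,n_c^t]$. Then
$$D(Y^t)=D_0+\sum_i\sigma_i\theta_iz_i^t,\qquad LV(Y^t)\ge\sum_i\sigma_i(1-z_i^t).\tag{6}$$

Next we choose $t^*$. For each $c$, apply (2) with $n$ equal to the smaller of $n_c^t$ and the number of items of $c$ with density above $p$. This gives
$$G(Y^t,p)\le D_0+\sum_i\sigma_i\big[z_i^t\theta_i+(1-z_i^t)\min\{\theta_i,p\}\big].$$
Let $t^*$ minimize $\sum_i\sigma_i\psi_iz_i^t$, and denote the minimum by $\Gamma$. Averaging over the prices yields
$$\mathbb E\,G(Y^{t^*},P)\le D_0+\sum_i\sigma_i(\theta_i-\psi_i)+\Gamma.\tag{7}$$

We now bound the right side of (5) from below. Define $\chi_t(\theta)=\min\{\beta\psi(\theta),(\beta\theta-\gamma p_t)^+\}$. By (6),
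$$\beta D(Y^t)+\gamma Lp_tV(Y^t)\ge D_0+\sum_i\sigma_i\big[\min\{\beta\theta_i,\gamma p_t\}+z_i^t\chi_t(\theta_i)\big].\tag{8}$$
Where $\psi>0$, the ratio $\chi_t/\psi$ is non-decreasing in $\theta$. Indeed, for $0<y\le\beta$, the ratio is at least $y$ exactly when $\beta\theta-y\psi(\theta)\ge\gamma p_t$, and $\beta\theta-y\psi(\theta)$ is non-decreasing.

Construct $z^*$ from the zero vector by raising the coordinates with $\psi_i>0$ to one, in order of increasing density, and stopping as soon as $\sum_i\sigma_i\psi_iz_i^*=\Gamma$. By the monotonicity just shown, this is the greedy solution of the fractional knapsack problem
$$\min\Big\{\sum_i\sigma_i\chi_t(\theta_i)z_i:\ \sum_i\sigma_i\psi_iz_i\ge\Gamma,\ 0\le z_i\le1\Big\}$$
for every $t$ simultaneously. Each $z^t$ is feasible for this problem. Thus (8) remains true with $z^*$ in place of $z^t$.

Make this replacement and average over $t$. The bracket of item $i$ is affine in $z_i^*$. At $z_i^*=0$, its mean is at least $\mathbb E\min\{\theta_i,P\}=\theta_i-\psi_i$. At $z_i^*=1$, it equals $\min\{\beta\theta_i,\beta\psi_i+\gamma p_t\}$, whose mean is at least $\theta_i$ by (4). Its mean is therefore at least $\theta_i-\psi_i+z_i^*\psi_i$. Summing gives the right side of (7), which proves (5).

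Finally, let $(\beta,\gamma)=(4/3,1)$ and $\theta>0$. Put $U=\min\{P/\theta,1\}$ and $y=\psi(\theta)/\theta=1-\mathbb EU$. The left side of (4), divided by $\theta$, is at least $\mathbb E\min\{\beta,\beta y+U\}$. By concavity in $U\in[0,1]$, this is at least
$$\beta y^2+(1-y)\min\{\beta,\beta y+1\}=\min\big\{\tfrac43(1-y+y^2),\ 1+\tfrac y3\big\}\ge1.\qquad∎$$

## IV. The Loading Rules and Their Optimality

### A. Unequal Contact Rates

**Theorem 6.** *Let $\sigma_c=1$ and $s_h=s$, and let the odds spread be at most $K$. If $X$ is download-optimal, then for every feasible $Y$ and every $p\ge0$,*
$$G(X,p)\le D(Y)+KpV(Y).\tag{9}$$
*The supremum of $\rho$ over these instances is exactly $K$.*

*Proof.* Take $\tau$ from Lemma 4, and first let $p\ge\tau$. If $K|Y_c|\le|X_c|$, Lemmas 1 and 2 give
$$G_c(X,p)\le\phi_c(K|Y_c|)+Kp|Y_c|\le D_c(Y_c)+Kp|Y_c|.$$
Otherwise, Lemma 4 allows us to use Lemma 3 with $g=Kp$, which gives
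$$G_c(X,p)\le D_c(X_c)+p|X_c|\le D_c(Y_c)+Kp|Y_c|.$$
Summing over $c$ proves (9) for $p\ge\tau$.

Deleting $c$ at a set $A\subseteq X_c$ increases $D$ by
$$\sum_ru_{rc}\Big(\prod_{h\in A}(1+o_{rh})-1\Big)\ge\sum_{h\in A}\sum_ru_{rc}o_{rh}\ge\tau|A|.$$
Hence $G(X,\tau)=D(X)+\tau V(X)$, and the inequality $D(X)+pV(X)\le D(Y)+KpV(Y)$ holds at $p=\tau$. It also holds at $p=0$, by the choice of $X$. It is affine in $p$, so it holds on $[0,\tau]$. This proves (9), and hence $\rho\le K$.

For tightness, let $K>1$ and fix rationals $1<k<k'<K$. Let $n\to\infty$ through integers for which $kn$ is an integer. There are two contents, $n$ *fast* helpers, and $kn$ *slow* helpers, with $s=\delta=1$. Put $\lambda_1=n^{-1/3}$ and $\lambda_2=n^{-2/3}$, and use two groups of requesters.

- $R_1=\lceil e^{kn\lambda_1}\rceil$ requesters want only content 1. Their rates are $\lambda_1$ with slow helpers and $k\lambda_1$ with fast ones.
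- $R_2=\lceil e^{k'n\lambda_2}\rceil$ requesters want only content 2. Their rates are $\lambda_2$ with slow helpers and $k'\lambda_2$ with fast ones.

The odds spread tends to $k'<K$. There are $R_2$ slots of price zero, followed by one slot of price $R_2$.

With refilling, store content 1 at the slow helpers and content 2 at the fast ones during the free slots. In the last slot, store only content 1, at the fast helpers. The cost is at most $4R_2+(2+R_2)+nR_2\le(n+7)R_2$.

Consider a proactive schedule of cost at most $KnR_2$. Its first placement has $D\le Kn$, since $D$ cannot decrease over time. Suppose that $x$ fast helpers load content 1 and $y$ slow helpers do not load it. The downloading costs of the two contents give
$$e^{\lambda_1(y-kx)}\le Kn,\qquad e^{\lambda_2(k'x-y)}\le Kn.$$
Hence $(k'-k)x\le(n^{1/3}+n^{2/3})\ln(Kn)$, so $x=o(n)$. If $v$ slow helpers keep content 1 in the last slot, then $e^{\lambda_1(kn-v-kx)}\le KnR_2$. Since $\ln R_2=O(n^{1/3})$, we get $v\ge kn-o(n)$.

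Every proactive schedule thus costs at least $(k-o(1))nR_2$. Therefore $\rho\ge k-o(1)$, and $k$ can be arbitrarily close to $K$. ∎

The load in Theorem 6 does not depend on $f$, $\alpha$, or $T$, and Algorithm 1 needs only the current price.

### B. Unequal Sizes

Define
$$\beta_f=\sup_{\theta>0}\ \frac{\theta}{\mathbb E\min\{\theta,\ \psi(\theta)+P\}}.$$
This number depends on $f(1),\dots,f(T)$ but not on $\alpha$. Part (a) below is an application of the classical greedy method for resource allocation [10].

**Theorem 7.** *Let $K=1$, and let the cache sizes be arbitrary.*

*(a) If all contents have size one, then $\rho=1$.*

*(b) If the content sizes are arbitrary, the supremum of $\rho$ for fixed $T$ and $f$ is exactly $\beta_f$. The largest possible value of $\beta_f$ is $4/3$.*

*Proof.* (a) Use the items of Lemma 5. Since $D_c(X_c)=\phi_c(|X_c|)$,
$$D(X)+pV(X)=\sum_c\phi_c(0)-\sum_c\sum_{j\le|X_c|}(\theta_{(c,j)}-p).$$
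Call a set of items independent if its numbers of items per content are the copy counts of a feasible placement. Feasible placements are integer flows from a source through contents and helpers to a sink, with capacity one on content–helper arcs and $\lfloor s_h\rfloor$ on helper–sink arcs. If $V(X)<V(X')$, the difference of the two flows contains an augmenting path for $X$. It raises only one count, that of a content with $|X_c|<|X'_c|$. The independent sets therefore form a matroid.

The densities are non-increasing in $j$. Hence an independent set of maximum weight, for the weights $\theta_i-p$, gives optimal copy counts at price $p$. The greedy algorithm can scan the items in the same order for all $p$, stopping when $\theta_i\le p$. These optimal counts thus do not increase with $p$. Load a placement with the counts for $p_1$, and delete arbitrary copies to reach the later counts.

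(b) The pair $(\beta_f,\beta_f)$ satisfies (4), so Lemma 5 with $L=1$ gives $\rho\le\beta_f$.

For tightness, fix $\theta>0$. Take one requester and one helper with a cache of size one. Content 1 has size $1$ and demand $\theta$. Content 2 has size $\varepsilon$ and demand $\psi(\theta)$. Dividing the demands and $\alpha$ by $\theta+\psi(\theta)$ turns the demands into probabilities without changing $\rho$.

The two contents do not fit together. A proactive schedule that loads content 1 has average slot cost at least $\psi(\theta)+\mathbb E\min\{\theta,P\}=\theta$. Any other proactive schedule pays at least $\theta$ in every slot. With refilling, store the better content in each slot. As $\varepsilon\to0$ and the contact rate tends to infinity, the average cost tends to $\mathbb E\min\{\theta,\psi(\theta)+P\}$. Hence the supremum is $\beta_f$.

Condition (4) for $(4/3,1)$ implies $\beta_f\le4/3$. Equality holds for $T=2$ and prices $(0,1)$, as $\theta=1$ shows. ∎

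### C. The General Case

> **Algorithm 2: Removing refills from a schedule $Y^1,\dots,Y^T$**
>
> 1. For each $t$, run Algorithm 1 over all $T$ slots with the load $Y^t$.
> 2. Return the cheapest of the resulting schedules.

Algorithm 2 uses $O(TCH(R+T))$ arithmetic operations. Its input need not be optimal. We do not claim that an optimal input, or the load of Theorem 6, can be found in polynomial time.

**Theorem 8.** *For arbitrary content and cache sizes, Algorithm 2 returns a proactive schedule of cost at most*
$$\tfrac43\sum_tD(Y^t)+\min\{K,\lceil\kappa\rceil\}\sum_tp_tV(Y^t).$$

*(a) Over instances of odds spread at most $K$, the supremum of $\rho$ is exactly $\max\{K,4/3\}$.*

*(b) Over instances of rate spread at most $\kappa$, where $\kappa>1$, it is exactly $\lceil\kappa\rceil$. This remains true if all contents and caches have size one.*

*Proof.* The cost bound is Lemma 5, and it gives both upper bounds. Theorems 6 and 7(b) give the lower bound in (a).

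For (b), let $\ell=\lceil\kappa\rceil\ge2$, fix $k\in(\ell-1,\kappa)$, and let $n\ge\ell$. There are two contents, one fast helper, and $\ell$ slow helpers. All sizes and $\delta$ equal one. For $c=1,2$, there are $R_c$ requesters who want only $c$. Their rates are $\lambda_c$ with slow helpers and $k\lambda_c$ with the fast one.

Choose $\lambda_2$ with $e^{(k-\ell+1)\lambda_2}\ge n^2$, and set $R_2=\lceil e^{k\lambda_2}\rceil\ge n^2$. There are $R_2$ free slots, followed by one slot of price $p=nR_2$. Set $R_1=\lceil n^2e^{k\lambda_1}\rceil$. Since $\ell-1<k<\ell$, we can take $\lambda_1$ so large that
$$R_1e^{-\ell\lambda_1}\le1,\qquad R_1e^{-(\ell-1)\lambda_1}\ge\ell p.\tag{10}$$
The refilling schedule used in Theorem 6 now costs at most $3R_2+(n^2+1+R_2)+p\le(n+6)R_2$.

Suppose that a proactive schedule loads content 1 at the fast helper. If this is its only copy, then $D_1\ge n^2$. Otherwise, content 2 is held by at most $\ell-1$ helpers, all slow, and $D_2\ge n^2$. In both cases the free slots cost at least $n^2R_2\ge\ell p$.

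If the fast helper does not load content 1, the last slot costs at least $\ell p$. Indeed, either $\ell$ copies are stored, or the second inequality in (10) applies. Thus $\rho\ge\ell n/(n+6)$, which tends to $\ell$. ∎

The instances that force the ratios $K$ and $\lceil\kappa\rceil$ have many requesters and an abrupt price increase. The last theorem shows how much a given price sequence limits the loss. Let
$$\bar p=\mathbb EP,\qquad\pi_f=\frac{\bar p}{\mathbb E\min\{P,\bar p\}}.$$
Its lower bound uses a star, as does a lower bound for nested medians in [8].

**Theorem 9.** *For fixed $T$ and $f$, and unrestricted rates and sizes, the supremum of $\rho$ is exactly $\pi_f$. This remains true if all contents and caches have size one.*

*Proof.* Let $F(p)$ be the minimum of $D(Y)+pV(Y)$ over feasible $Y$. Keeping a minimizer for $\bar p$ in all slots costs $TF(\bar p)$. Also, $F(p)\ge\min\{1,p/\bar p\}F(\bar p)$. Summing over the slots gives $\rho\le\pi_f$.

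For tightness, both optima are continuous in the contact probabilities, so we may use probabilities $0$ and $1$. Take helpers $0,1,\dots,n$, and choose $\alpha$ so that $\bar p=1/n$. One requester wants content 2 and meets only helper $0$. For each $h\ge1$, a group of $T$ requesters wants content 1 and meets only helpers $0$ and $h$.

A proactive schedule that does not load content 2 at helper $0$ costs at least $T$. If it does, then either some group misses content 1 in some slot, at cost $T$, or $n$ copies are kept throughout, at cost $nT\bar p=T$.

With refilling, a slot can serve everyone at cost $(n+1)p_t$, or store only content 1 at helper $0$ at cost $1+p_t$. The average cost is at most $\bar p+\mathbb E\min\{nP,1\}=1/n+1/\pi_f$. Let $n\to\infty$. ∎

## V. Performance Evaluation

We evaluate the worst-case formulas for the horizon $T=24$ used in [5]. No simulation is involved. By definition,
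$$1-\frac1{\beta_f}=\sup_{\theta>0}\frac{\psi(\theta-\psi(\theta))}{\theta}.$$
The numerator vanishes below $p_1$, is convex between consecutive prices, and is constant above $p_T$. For positive prices, it therefore suffices to test $\theta=p_1,\dots,p_T$. The maximizer is $p_{17}$ for $f(t)=t$ and $p_{15}$ for $f(t)=t^2$.

| Departure from the model of [5] | $f(t)=t$ | $f(t)=t^2$ |
|---|---|---|
| Cache sizes | $1$ | $1$ |
| Content and cache sizes | $153/131\approx1.168$ | $129600/105829\approx1.225$ |
| Unrestricted rates, with or without unequal sizes | $25/19\approx1.316$ | $210/131\approx1.603$ |

For the quadratic prices of [5], loading once thus costs up to about $22\%$ more than refilling when content sizes differ, and up to about $60\%$ more when mobility is unrestricted. Mild heterogeneity costs less. If all $\delta\lambda_{rh}$ lie in $[1,1.1]$, the odds spread is below $1.17$. With unit-size contents and equal caches, Theorem 6 then limits the loss to $17\%$ for every non-decreasing price sequence.

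## VI. Conclusions

We have determined how much is lost by loading mobile caches only once, under Poisson contacts, time-invariant demand, and rising slot prices. In the worst case, unequal cache sizes alone cost nothing, unequal content sizes cost a factor of $4/3$, and contact odds that differ by a factor of $K$ cost a factor of $K$. When all three are present, the worst-case factor is the largest of these rather than their product.

Two refinements remain open. For equal content sizes, unequal caches, and $1<K<4/3$, our results place the worst case between $K$ and $4/3$. For a fixed price sequence, we have the exact value only when $K=1$ or the rates are unrestricted.
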